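# Anomalography by Design: Network Topologies that Unveil Traffic Anomalies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anomalies in origin-to-destination (OD) flows are routinely sought in link loads, by fitting a low-rank plus compressed sparse model. Existing guarantees postulate an incoherent routing matrix, and leave open which networks have one. This paper addresses that question for networks carrying all $N(N-1)$ flows among $N$ terminals. Under destination-based forwarding, $\Theta((N+k)\log N)$ links are shown necessary and sufficient for $\ell_1$-norm recovery of any $k$ simultaneous anomalies, when $2\le k\le N^{2-\delta}$. In particular, distinguishing two anomalies takes as many links, up to a constant, as recovering $N$ of them. The desirable topologies are characterized next: a bounded-degree network on $n$ nodes supports $n/\mathrm{polylog}\,n$ terminals and anomalies if and only if it contains a large expander. For operators with no control over the routes, topologies are constructed on which plain minimum-hop routing suffices. They use $N^{1+o(1)}\sqrt k$ links against all anomaly patterns, and a nearly optimal $N^{o(1)}(N+k)$ links against any fixed one. For the constructed networks, exact and stable recovery by the nuclear- plus $\ell_1$-norm estimator is established with unknown low-rank traffic and missing data.

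**Index Terms:** Traffic volume anomalies, routing matrix, identifiability, expanders, sparsity, low rank.

## I. Introduction

A backbone operator can read the load of every link at little cost, whereas failures and attacks show up in the OD flows, which are far more numerous. *Anomalography* is the task of locating the anomalous flows from link loads alone. It rests on two empirical facts: nominal traffic has low rank, and anomalies are sparse [1], [2]. Mardani, Mateos, and Giannakis combined the two in a convex estimator and its online counterpart [3]. They observed that performance depends strongly on the topology and the routing policy, and asked which topologies give rise to incoherent routing matrices [3, Sec. VI-A].

The available theory hinges on this question. The exact recovery conditions of [4], and the dictionary-based ones of [5], require small sets of columns of the compression matrix to be nearly orthogonal. Routing matrices are far from arbitrary, however. Their columns are paths, and paths to a common destination merge as soon as they meet. Follow-up work supplemented link loads with direct flow measurements [6], or assessed $\ell_1$-norm recovery of OD flows numerically [7]. Guarantees under graph constraints are known for the transposed problem, in which the unknowns reside on links and the measurements are taken along paths [8]–[10]. Expanders have also been used to assign flows to dedicated counters [11], where no path constraint arises. None of these works determines how many links anomalography needs, or how they should be arranged.

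Both issues are dealt with here. A property of the routes is first isolated that makes the estimator of [3] exact and stable (Section III). The main result then shows that $\Theta((N+k)\log N)$ links are necessary and sufficient under destination-based forwarding (Section IV). The term $k\log N$ is the familiar cost of compressive sampling, while the term $N\log N$ is caused by the merging of routes and binds every estimator. Section V turns to a given topology, and shows that its ability to unveil anomalies is governed by the expanders it contains. Section VI removes the freedom to design routes, and constructs topologies on which every minimum-hop routing works. Concluding remarks are given in Section VII, and technical arguments are deferred to the Appendix.

*Notation:* Bold letters denote matrices and vectors, and $(\cdot)'$ is transposition. The nuclear, spectral, Frobenius, and entrywise $\ell_1$ norms are $\|\cdot\|_*$, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$. Vector $\mathbf z_{\mathcal S}$ is the restriction of $\mathbf z$ to $\mathcal S$, and $[K]:=\{1,\ldots,K\}$. The base of $\log$ is two. Symbols $c$ and $C$ are positive absolute constants that may change between occurrences.

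## II. Network Model and Problem Statement

Consider a directed graph with $L$ links, in which $N\ge2$ of the nodes are *terminals* and the rest only relay traffic. Each of the $F:=N(N-1)$ ordered pairs $f=(s,d)$ of distinct terminals is a flow, carried over a single simple path with link set $\Gamma(f)$. Write $\Gamma(\mathcal S):=\bigcup_{f\in\mathcal S}\Gamma(f)$ and $h:=\max_f|\Gamma(f)|$. Column $\mathbf r_f$ of the routing matrix $\mathbf R\in\{0,1\}^{L\times F}$ is the indicator of $\Gamma(f)$. The routing is *destination-based* if, at every node, all flows bound for the same destination leave on the same link. This is how IP forwarding tables operate.

As in [3], the link loads over $T$ time slots obey
$$\mathcal P_\Omega(\mathbf Y)=\mathcal P_\Omega(\mathbf X_0+\mathbf R\mathbf A_0+\mathbf V).$$
Here $\mathbf X_0\in\mathbb R^{L\times T}$ is the low-rank nominal traffic, $\mathbf A_0\in\mathbb R^{F\times T}$ holds the signed anomalies, and $\mathbf V$ is noise. The operator $\mathcal P_\Omega$ nulls the entries outside the observed set $\Omega$. The estimator of [3] and its noise-free form are
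$$\text{(P1)}\qquad\min_{\mathbf X,\mathbf A}\ \tfrac12\|\mathcal P_\Omega(\mathbf Y-\mathbf X-\mathbf{RA})\|_F^2+\lambda_*\|\mathbf X\|_*+\lambda_1\|\mathbf A\|_1,$$
$$\text{(P0)}\qquad\min_{\mathbf X,\mathbf A}\ \|\mathbf X\|_*+\lambda\|\mathbf A\|_1\quad\text{s. t.}\quad\mathcal P_\Omega(\mathbf Y-\mathbf X-\mathbf{RA})=\mathbf 0.$$

Three properties of $\mathbf R$ will be used, listed from weakest to strongest.

- $\mathbf R$ is *$k$-identifiable* if no nonzero null vector has at most $2k$ nonzero entries. Without this property, no estimator can recover all $k$-sparse anomalies, even if $\mathbf X_0$ is known.
- $\mathbf R$ is *$k$-recoverable* if every $k$-sparse $\mathbf a_0$ uniquely minimizes $\|\mathbf a\|_1$ subject to $\mathbf{Ra}=\mathbf{Ra}_0$. Equivalently, $\|\mathbf z_{\mathcal S}\|_1<\|\mathbf z\|_1/2$ for every nonzero null vector $\mathbf z$ and all $|\mathcal S|\le k$ [12, Lemma 2.2]. Fixing $\mathbf X=\mathbf X_0$ shows that (P0) needs this property.
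- $\mathbf R$ is *$k$-resolving* if every set $\mathcal S$ of at most $k$ flows is *resolved*, meaning that
$$h\|\mathbf z_{\mathcal S}\|_1\le\tfrac h4\|\mathbf z\|_1+4\|(\mathbf{Rz})_{\Gamma(\mathcal S)}\|_1\qquad\text{for all }\mathbf z\in\mathbb R^F.\tag{1}$$

The goal is to find the fewest links with which these properties can hold, and the topologies on which they do.

**Remark 1 (The customary testbed).** In the synthetic network of [3], every node is a terminal and routes have minimum hop count. A two-hop route $s\to v\to d$ then gives $\mathbf r_{(s,d)}=\mathbf r_{(s,v)}+\mathbf r_{(v,d)}$. Hence $\mathbf R$ is not 2-identifiable, and it has no restricted isometry property of order three.

## III. Unveiling Anomalies via Resolving Routes

The first proposition shows that (1) is all the estimators require of the network. Its proof in Appendix A combines (1) with the rank-sparsity estimates of [13], [14].

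**Proposition 1.** *Let $\mathbf X_0=\mathbf U\boldsymbol\Sigma\mathbf Q'$ be a compact singular value decomposition, let $\mathcal S_t$ be the support of column $t$ of $\mathbf A_0$, and let $\kappa\ge1$. Assume that:*

*a1) the squared row norms of $\mathbf U$ and $\mathbf Q$ are at most $\kappa/L$ and $\kappa/T$, respectively;*

*a2) every $\mathcal S_t$ is resolved, and no route has more than $h/64$ unobserved links in any slot; and*

*a3) the set $\Xi:=\{(l,t):l\in\Gamma(\mathcal S_t)\text{ or }(l,t)\notin\Omega\}$ occupies at most a fraction $1/(400\kappa)$ of each row and each column.*

*With $\lambda:=8\kappa h/\sqrt{LT}$, the following hold.*

*i) If $\mathbf V=\mathbf 0$, then $\{\mathbf X_0,\mathbf A_0\}$ is the unique solution of (P0).*

*ii) If $\|\mathcal P_\Omega(\mathbf V)\|_F\le\epsilon$ with $\epsilon>0$, $\lambda_*=\epsilon/(66\kappa)$, and $\lambda_1=\lambda\lambda_*$, then every solution of (P1) satisfies*
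$$\|\hat{\mathbf A}-\mathbf A_0\|_1\le132\sqrt{LT}\,\epsilon/h .$$

*iii) If $\mathbf V=\mathbf 0$ and $\mathbf U$ is known, then column $t$ of $\mathbf A_0$ is the unique vector $\mathbf a$ of least $\ell_1$-norm such that $\mathbf{Uq}+\mathbf{Ra}$ matches the loads observed in slot $t$ for some $\mathbf q$.*

Assumption a1) is the usual incoherence condition, with $\kappa$ equal to the rank times the coherence. Assumption a3) excludes links that are persistently anomalous or unobserved. Part iii) concerns online operation: once the subspace has been learned, each new slot can be decoded on arrival. It uses only the column conditions in a3).

The next lemma turns (1) into a condition on route overlaps. Part i) is a localized form of the lossless-expander criterion of [15]; see Appendix B for a proof.

**Lemma 1.** *Suppose that all routes have exactly $h$ links.*

*i) If $|\Gamma(\mathcal U)|\ge\frac89h|\mathcal U|$ for every set $\mathcal U$ of at most $2k$ flows, then $\mathbf R$ is $k$-resolving.*

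*ii) If $|\Gamma(g)\cap\Gamma(\mathcal S\setminus\{g\})|\le h/9$ for every flow $g$, then $\mathcal S$ is resolved.*

*Both conclusions persist if each link is replaced by a chain of between $j$ and $2j$ links, for a common integer $j\ge1$.*

## IV. The Link Budget of Anomalography

### A. Main result

**Theorem 1.** *Let $2\le k\le F$.*

*i) There is a network with $N$ terminals, degrees at most $C$, and $L\le C(N+k)\log N$ links, that admits a $k$-resolving routing. This routing is destination-based, uses only minimum-hop paths, and has $h\le C\log N$.*

*ii) Every network with a 2-identifiable destination-based routing has $L\ge(\frac18-o(1))N\log N$, whatever its degrees. If the routing is $k$-recoverable, then also $L\ge\lfloor k/2\rfloor\ln(F/(2k))/\ln9$.*

*Hence, for fixed $\delta>0$ and $k\le N^{2-\delta}$, the least number of links permitting a $k$-recoverable destination-based routing is $\Theta((N+k)\log N)$.*

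A star with $2N$ links is 1-identifiable. The budget thus jumps to order $N\log N$ at $k=2$, and stays at that order until $k$ is proportional to $N$.

### B. Proof of achievability

Independent random routes would overlap little, but they cannot be implemented by forwarding tables. Independent random next hops can be implemented, but they make flows to a common destination coalesce. The construction lets every destination forward along random *permutations*, which rules out coalescence. As in Valiant's scheme [16], a random phase is followed by a delivery phase.

*Topology.* Set $\theta:=e^{60}$ and fix a power of two $\Delta\ge4\theta^2$. For every sufficiently large $n_0$, there is a $\Delta$-regular graph on $n_0$ vertices whose nontrivial eigenvalues have magnitude at most $2\sqrt\Delta$ [17]. Its random-walk matrix $\mathbf W$ then satisfies $\|\mathbf W-\mathbf 1\mathbf 1'/n_0\|\le1/\theta$. Take for $n_0$ the least such power of two with $n_0\ge\max\{N,2k\theta^2\}$, and put
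$$b:=\log(\Delta n_0),\qquad M:=20(b+2).$$

The network has layers $0,\ldots,M+b$. Each layer holds one router for each directed edge $(v,w)$ of the graph, and these $2^b$ edges are also labeled by $b$-bit strings. The links are as follows.

- For $i\in[M]$, router $(u,v)$ of layer $i-1$ is linked to all routers $(v,w)$ of layer $i$. These links form the *switch* $(i,v)$.
- For $j\in[b]$, each router of layer $M+j-1$ is linked to the two routers of the next layer whose labels agree with its own outside bit $j$.
- Each terminal has a distinct label. It has a link to the router with that label in layer $0$, and a link from the one in the last layer.

Degrees are bounded, and $L=2N+(M\Delta+2b)2^b\le C(N+k)\log N$.

*Routing.* Independently for each destination $d$ and each switch, draw a uniform bijection from the $\Delta$ inputs to the $\Delta$ outputs, and forward the flows bound for $d$ accordingly. In the last $b$ steps, overwrite the label bit by bit with that of $d$. This routing is destination-based. Every route has $h=M+b+2=21M/20$ links, which is minimal because a path between terminals must cross all layers.

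*Overlaps.* A flow visits routers $(v_0,v_1),\ldots,(v_M,v_{M+1})$ in layers $0,\ldots,M$, where $(v_0,v_1)$ is fixed by its source. Fix an ordered set $\mathcal U$ of $u\le2k$ flows. A flow has a *hit* at step $i\in[M]$ if its vertex $v_i$ equals the vertex $v_i$ of an earlier flow in $\mathcal U$. A step without a hit uses a new link. With $\eta$ denoting the total number of hits, it follows that $|\Gamma(\mathcal U)|\ge Mu-\eta$.

Suppose for the moment that the sequences $v_1,\ldots,v_{M+1}$ of the $u$ flows were independent random walks. Condition on the earlier flows. Let $\mathbf D_i$ be diagonal, with entries $\theta$ on the at most $2k$ vertices they occupy at step $i$, and ones elsewhere. Then
$$\|\mathbf D_i\mathbf W\|\le\|\mathbf D_i\mathbf 1\|_2/\sqrt{n_0}+1\le\sqrt2+1<e .$$
The number $\eta_f$ of hits of the next flow therefore has conditional moment
$$\mathbb E[\theta^{\eta_f}]=\mathbf e_{v_1}'\mathbf D_1\mathbf W\cdots\mathbf D_M\mathbf W\mathbf 1\le\sqrt{n_0}\,e^M .$$
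By Markov's inequality, independent walks satisfy
$$\Pr[\eta\ge Mu/20]\le(\sqrt{n_0}\,e^{-2M})^u.\tag{2}$$

To return to the actual routing, prescribe a walk for each flow of $\mathcal U$. Flows with a common destination occupy distinct routers in each of the layers $0,\ldots,M$, so a prescription violating this has probability zero. Otherwise, a bijection that is prescribed on $j$ distinct inputs complies with probability at most $(\Delta-j)!/\Delta!\le(e/\Delta)^j$. The whole prescription thus has probability at most $(e/\Delta)^{Mu}$, which is $e^{Mu}$ times its probability under independent walks. By (2), the actual routing obeys
$$\Pr[\eta\ge Mu/20]\le(\sqrt{n_0}\,e^{-M})^u .$$

There are at most $F^u$ sets of size $u$, and $F\sqrt{n_0}\,e^{-M}\le2^{5b/2}e^{-20b}\le N^{-26}$. With probability at least $1-2N^{-26}$, every set of at most $2k$ flows therefore satisfies
$$|\Gamma(\mathcal U)|\ge\tfrac{19}{20}M|\mathcal U|=\tfrac{19}{21}h|\mathcal U|\ge\tfrac89h|\mathcal U| .$$
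Lemma 1-i) completes the proof of part i). ∎

**Remark 2 (End-to-end guarantee).** Take $k=N$, so that $L=O(N\log N)$. No link carries more than $2^b=O(N)$ flows. Indeed, a router in the random phase carries at most one flow per destination. After $j$ delivery steps, it carries at most $2^j$ flows for each of at most $2^{b-j}$ destinations. The average link carries $Fh/L=\Theta(N)$ flows, so the routing does not force $\kappa$ to be large. For instance, rank-one traffic with comparable positive entries has $\kappa=O(1)$.

Suppose now that all loads are observed, that $\lfloor cN/\kappa\rfloor$ anomalous flows are drawn uniformly and afresh in each slot, and that $T\ge C\kappa\log N$. The column condition in a3) holds because $L\ge hN$, and the row condition holds with high probability by Chernoff's bound. Thus (P0) exactly unveils order $N/\kappa$ anomalies per slot, of arbitrary signs and magnitudes, among $N(N-1)$ flows.

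### C. Proof of the converse

The idea is that few links force many pairs of routes to merge early. There are few ways to do so, and the same merger then recurs for two destinations.

Give each link leaving a node of out-degree $o$ the *cost* $\log(2o)$, which is at most $o$. The sum of $2^{-\text{cost}}$ over all $j$-link walks from a given node is at most $2^{-j}$. Hence at most $2^{\beta+1}$ walks of cost at most $\beta$ start at any given node, the empty walk included.

The routes to a destination $d$ form a tree of total cost at most $L$. Form $p:=\lfloor(N-1)/2\rfloor$ disjoint pairs of sources so that the tree paths joining them have the least total length. These paths are link-disjoint, since two paths sharing a link could be shortened by exchanging partners. At least $p/2$ of them thus have cost at most $\beta:=2L/p$. Each of these consists of two route prefixes, one possibly empty, that end at a common node. Call these prefixes *selected for $d$*.

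Let $m_v$ count the walks of cost at most $\beta$ from a terminal to node $v$, and let $x_{v,d}$ count those selected for $d$. Every $x_{v,d}$ is even, and
$$\sum_v m_v\le N2^{\beta+1},\qquad\sum_{v,d}x_{v,d}\ge Np.\tag{3}$$

Consider two prefixes selected for $d$ that end at the same node $v$, whether or not they were paired. Their sources $s$ and $s'$ are distinct. Beyond $v$ the two routes coincide, so $\mathbf r_{(s,d)}-\mathbf r_{(s',d)}$ is the difference of the indicators of the prefixes. If both were also selected for $d'\ne d$, then
$$\mathbf r_{(s,d)}-\mathbf r_{(s',d)}-\mathbf r_{(s,d')}+\mathbf r_{(s',d')}=\mathbf 0,$$
contradicting 2-identifiability. Consequently $\sum_dx_{v,d}(x_{v,d}-1)\le m_v^2$.

Since $x^2\le2x(x-1)$ for even $x\ge0$, the Cauchy–Schwarz inequality gives $\sum_dx_{v,d}\le\sqrt{2N}\,m_v$. Substitution in (3) yields $2^\beta\ge p/\sqrt{8N}$, that is,
$$L\ge\frac p2\log\frac p{\sqrt{8N}}=\Big(\frac18-o(1)\Big)N\log N .$$

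The second bound in part ii) is known. By [12, Lemma 2.4], an $L\times F$ matrix for which $\ell_1$-norm minimization recovers all $2j$-sparse vectors has $L\ge j\ln(F/(4j))/\ln9$. Take $j=\lfloor k/2\rfloor$. ∎

## V. Desirable Network Topologies

Suppose now that the topology is given. Let $G$ be a connected simple graph with $n\ge2$ nodes and degrees at most $D$, each edge of which provides a link in either direction. Define $\mathrm{cap}(G)$ as the largest $N$ for which some $N$ nodes, taken as terminals, admit an $N$-recoverable destination-based routing.

A graph is a *$\gamma$-expander* if every set $\mathcal Z$ of at most half its nodes is joined to the rest by at least $\gamma|\mathcal Z|$ edges. Let $\gamma(G)$ be the largest $\gamma\le1/2$ such that $G$ contains a $\gamma$-expander on at least $\gamma n$ nodes as a subgraph.

**Theorem 2.** *With $\gamma=\gamma(G)$, it holds that*
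$$\Big\lfloor c\Big(\frac\gamma D\Big)^{C}\frac n{\log^2n}\Big\rfloor\le\mathrm{cap}(G)\le\min\Big\{4\gamma n\max\Big\{D,\log\frac1\gamma\Big\},\ \frac{CDn}{\log n}\Big\}.$$
*The upper bound remains valid if recoverability is relaxed to identifiability. In particular, a bounded-degree family has $\mathrm{cap}(G)\ge n/\mathrm{polylog}\,n$ if and only if $\gamma(G)\ge1/\mathrm{polylog}\,n$.*

The upper bound rests on a local obstruction: a small region cannot hold more terminals than it has exits.

**Lemma 2.** *Let the routing be destination-based and $k$-identifiable. Let $\mathcal Z$ be a node set in which $\ell<k$ links originate, and outside which lie more than $\ell$ terminals. Then $\mathcal Z$ contains at most $|\partial\mathcal Z|$ terminals, where $\partial\mathcal Z$ is the set of outside nodes that receive a link from $\mathcal Z$.*

*Proof.* Suppose otherwise, and choose $\ell+1$ terminals outside $\mathcal Z$. For each such $d$, the routes from two terminals $s_d,s_d'\in\mathcal Z$ have the same first node outside $\mathcal Z$. They coincide from there on, so $\mathbf r_{(s_d,d)}-\mathbf r_{(s'_d,d)}$ is supported on the $\ell$ links originating in $\mathcal Z$. These $\ell+1$ differences are linearly dependent and involve disjoint pairs of flows. This gives a nonzero null vector with at most $2(\ell+1)\le2k$ nonzero entries, a contradiction. ∎

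*Proof of Theorem 2.* Consider an $N$-identifiable destination-based routing with $N$ terminals. The bound $N\le CDn/\log n$ follows from Theorem 1-ii) and $L\le Dn$. The other upper bound is trivial for $\gamma\ge1/4$, so let $\gamma<1/4$.

No subgraph on at least $2\gamma n$ nodes is a $2\gamma$-expander. Starting from $G$, repeatedly split any part of that size along a cut with fewer than $2\gamma$ edges per node of its smaller side. A node falls on the smaller side at most $\log(1/\gamma)$ times, so at most $2\gamma n\log(1/\gamma)$ edges are cut. Each final part has fewer than $2\gamma n$ nodes, and fewer than $2\gamma Dn$ links originate in it. If $N\ge4\gamma Dn$, Lemma 2 applies to every part with $k=N$. Summing over the parts gives $N\le4\gamma n\log(1/\gamma)$.

For the lower bound, take the network of Theorem 1-i) with $k=N$. Replace each node having $i$ incoming and $o$ outgoing links by a directed path on $i+1+o$ nodes. Attach the incoming links to its first $i$ nodes and the outgoing links to its last $o$ nodes, one link per node. If the original node was a terminal, the remaining node takes over that role. The routes carry over and remain destination-based. The underlying undirected graph is simple, has degrees at most three, and has $O(N\log N)$ nodes and edges.

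Chuzhoy and Nimavat proved the following, for an absolute constant $C_0$ [18, Thm. 1.1]; see also the result of Krivelevich and Nenadov in [19, Thm. 8.1]. A $\gamma$-expander with $0<\gamma<1$, $n'$ nodes, and degrees at most $D$ contains as a minor every graph whose nodes and edges number at most $(\gamma/D)^{C_0}n'/(C_0\log n')$ in total. Moreover, a minor with degrees at most three occurs as a subdivision [20, Sec. 1.7].

Hence $G$ contains a subdivision of the modified network whenever $N\le c(\gamma/D)^Cn/\log^2n$. Route along this subdivision. Every row of the original routing matrix is a row of the new one, so the null space does not grow and $N$-recoverability is preserved. ∎

**Remark 3 (Expanders versus planar backbones).** Every bounded-degree expander has $\mathrm{cap}(G)$ between orders $n/\log^2n$ and $n/\log n$. In contrast, a bounded-degree planar graph can be split into parts of at most $\rho$ nodes by cutting $O(n/\sqrt\rho)$ edges [21]. Applying Lemma 2 with $\rho=\lfloor N/(2D+1)\rfloor$ gives $N=O(n/\sqrt N)$. Thus planar backbones have $\mathrm{cap}(G)=O(n^{2/3})$, regardless of the forwarding tables or the estimator.

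## VI. Anomalography under Minimum-Hop Routing

So far the forwarding tables have been designed. In [3] they are instead produced by a minimum-hop algorithm, whose tie-breaking the operator may not control. The next result shows that topology alone can enforce incoherence. Define
$$\xi_N:=2^{C\sqrt{\log N\log\log N}}=N^{o(1)} .$$

**Theorem 3.** *Let $N$ be sufficiently large and $1\le k\le F$.*

*i) There is a network with $L\le\xi_NN\sqrt k$ links on which every minimum-hop routing is $k$-resolving.*

*ii) There is a random network with $L\le\xi_N(N+k)$ links and unique minimum-hop routes, on which any fixed set of at most $k$ flows is resolved with probability $1-N^{-\omega(1)}$.*

The columns of a resolved set are linearly independent, and every terminal needs a link. Hence $L\ge\max\{N,k\}$ is necessary, and part ii) is optimal up to the factor $\xi_N$. It applies to arbitrary anomaly patterns, such as many sources attacking one destination, provided they do not depend on the random wiring.

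### A. A sparse graph whose shortest paths are lines

The building block is a many-stage version of the weighted grid of Kosowski, Uznański, and Viennot [22], which in turn draws on [23]. Set
$$H:=\lceil\log^3N\rceil,\qquad m:=\big\lceil\sqrt{\log N/\log\log N}\,\big\rceil,\qquad h_0:=Hm,$$
and let $q\ge2$ be an integer. The *base graph* has layers $0,\ldots,h_0$, each a copy of $\{0,\ldots,H(q-1)\}^m$. An edge from layer $i-1$ to layer $i$ changes only the coordinate congruent to $i$ modulo $m$. The change is an integer $\delta$ with $|\delta|<q$, and the edge has weight $q^2+\delta^2$. There are at most $2qh_0(Hq)^m$ edges.

For $\mathbf u,\mathbf w\in\{0,\ldots,q-1\}^m$, consider paths from $H\mathbf u$ in the first layer to $H\mathbf w$ in the last. The $H$ increments of coordinate $j$ sum to $H(w_j-u_j)$. By strict convexity, the unique lightest path makes them all equal. Call this path the *line* $(\mathbf u,\mathbf w)$. Its coordinate $j$ in layer $i$ is
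$$(H-n_j(i))\,u_j+n_j(i)\,w_j,\tag{4}$$
where $n_j(i)$ counts the steps up to $i$ that act on coordinate $j$. Two properties follow from (4).

p1) Distinct lines cannot share nodes in two layers that are $m$ or more apart. Every $n_j$ differs between such layers, so the two nodes determine $(\mathbf u,\mathbf w)$.

p2) In an *interior* layer $m\le i\le h_0-m$, all $n_j(i)$ lie in $[1,H-1]$. The node of a line in that layer, together with either endpoint, thus determines the other endpoint.

Terminals will be joined to the first layer, and from the last, by *access edges* of weight $q^2$. Every edge is finally replaced by a chain of as many links as its weight, so that minimum-hop paths correspond to lightest paths. All weights lie in $[q^2,2q^2)$. A path through a third terminal has at least twice as many edges as a direct one, and is therefore heavier. By the last claim of Lemma 1, it suffices to verify the overlap conditions before the replacement, when all routes have $h_0+2$ edges.

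### B. Proof of Theorem 3

*Part i).* Lines alone overlap too much in the worst case, because those with endpoints in a small box use few edges. They are separated here by a random lift, in the sense of [24].

Let $K:=\lceil\sqrt k\rceil$, $P:=4Kh_0$, and $q:=\max\{2,\lceil(N/K)^{1/m}\rceil\}$. Replace each base node by copies indexed by $[K]\times[P]$. Replace each base edge by an independent uniform perfect matching between the copies of its ends, keeping the weight. Every line lifts to $KP$ node-disjoint paths, called *lanes*. A lane is specified by its line and its starting copy. The key step, proved in Appendix C, is the following.

**Lemma 3.** *With probability at least $1/2$, every set $\mathcal U$ of at most $2k$ lanes covers at least $\frac9{10}h_0|\mathcal U|$ edges.*

Give the terminals distinct labels $(\phi(s),j(s))\in\{0,\ldots,q-1\}^m\times[K]$. Attach terminal $s$ to the copies $\{j(s)\}\times[P]$ of node $H\phi(s)$, in both the first and the last layer. The matchings along a line compose to a uniform permutation. The probability that no lane joins $s$ to $d$ is thus at most $(1-1/K)^P\le e^{-4h_0}$. Since $Fe^{-4h_0}<1/2$, some lift joins all pairs and satisfies the conclusion of Lemma 3.

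In that lift, every lightest path from $s$ to $d$ projects onto the line $(\phi(s),\phi(d))$, and hence follows a lane. Distinct flows follow distinct lanes, however ties are broken. Since $\frac9{10}h_0\ge\frac89(h_0+2)$ for large $N$, Lemma 1-i) applies. The number of links is at most
$$2q^2\big(2NP+2qh_0(Hq)^mKP\big).$$
Here $q^m\le2^mN/K$, while $q$, $h_0$, and $(2H)^m$ are all $2^{O(\sqrt{\log N\log\log N})}$. Hence $L\le\xi_NN\sqrt k$.

*Part ii).* Use the base graph itself, with $q$ the least integer such that $q^m\ge\max\{2N,4h_0k\}$. The number of links is at most $2q^2(2N+2qh_0(Hq)^m)\le\xi_N(N+k)$. Draw independent uniform injections $\phi,\psi$ from the terminals to $\{0,\ldots,q-1\}^m$. Attach terminal $s$ to $H\phi(s)$ in the first layer and to $H\psi(s)$ in the last. Flow $(s,d)$ then has a unique route, namely the line $(\phi(s),\psi(d))$.

Fix $\mathcal S$ with $|\mathcal S|\le k$ and a flow $g=(s,d)$. Another flow *meets* $g$ if their lines share a node in an interior layer. By p2), such a flow has a source other than $s$ and a destination other than $d$.

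Put $J:=\lfloor\sqrt H/4\rfloor$, and consider $J$ flows of $\mathcal S$ with distinct sources other than $s$. Condition on $\psi$ and $\phi(s)$. By p2), each of these flows meets $g$ for at most $h_0$ values of its source label. All of them do so with probability at most
$$\big(h_0/(q^m-N)\big)^J\le(2k)^{-J} .$$
There are at most $k^J$ choices of these flows, and the same argument applies to destinations. Except with probability $2^{1-J}$, the flows of $\mathcal S$ that meet $g$ thus have fewer than $J$ sources and fewer than $J$ destinations. There are then fewer than $J^2$ of them.

By p1), each of them shares at most $m$ edges with $g$. Only $2m+2$ edges of $g$ have an end outside the interior layers. For large $N$, this gives
$$|\Gamma(g)\cap\Gamma(\mathcal S\setminus\{g\})|\le m(J^2+4)\le h_0/9 .$$
The bound holds for all $g$ at once, except with probability $2^{1-J}F=N^{-\omega(1)}$. Lemma 1-ii) completes the proof. ∎

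### C. On the subpolynomial overhead

One may ask whether $\xi_N$ can be reduced to a power of $\log N$, as in Theorem 1. Shortest paths in sparse graphs are known to be related to the Ruzsa–Szemerédi problem [22]. Appendix D establishes such a relation for the present setting.

**Proposition 2.** *Let $N$ be sufficiently large. Suppose that every minimum-hop routing on a network with $L=wN$ links is $\lceil\log(2N)\rceil$-identifiable. Then there is a graph with at most $3wN$ vertices and at least $cN^2/w^2$ edges, in which every edge lies in exactly one triangle.*

Such graphs on $n$ vertices can have $n^22^{-O(\sqrt{\log n})}$ edges [25], [26], and no construction with an exponent of smaller order appears to be known. For $k=\lceil\log(2N)\rceil$, Theorem 3-i) attains $\log w=O(\sqrt{\log N\log\log N})$. Attaining $\log w=o(\sqrt{\log N})$ would break that long-standing barrier.

## VII. Concluding Remarks

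This paper has examined which networks allow traffic anomalies to be unveiled from link loads. With destination-based forwarding, the link budget is $\Theta((N+k)\log N)$ for $2\le k\le N^{2-\delta}$. Among bounded-degree topologies, those supporting a near-linear number of terminals and anomalies are exactly those containing a large expander. Suitable topologies also make plain minimum-hop routing sufficient, with $N^{1+o(1)}$ links for any fixed pattern of $N$ anomalies.

The constructions are randomized and their constants are very large, so the results are scaling laws rather than ready designs. Two gaps remain. For expanders, Theorem 2 determines $\mathrm{cap}(G)$ only within a factor of order $\log n$. For minimum-hop routing against all anomaly patterns, it is not known whether the dependence $N\sqrt k$ in Theorem 3-i) can be lowered towards $N+k$.

## Appendix

### A. Proof of Proposition 1

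For a candidate pair $\{\mathbf X,\mathbf A\}$, let $\mathbf H:=\mathbf X-\mathbf X_0$, $\mathbf Z:=\mathbf A-\mathbf A_0$, and $\mathbf E:=\mathcal P_\Omega(\mathbf H+\mathbf{RZ})$. Write $\mathcal P_\perp(\mathbf H):=(\mathbf I-\mathbf{UU}')\mathbf H(\mathbf I-\mathbf{QQ}')$, and define
$$z:=h\|\mathbf Z\|_1,\qquad x:=\|\mathcal P_\Xi(\mathbf H)\|_1,\qquad y:=\|\mathbf E\|_1,\qquad\nu:=\sqrt{LT}\,\|\mathcal P_\perp(\mathbf H)\|_* .$$
Since $\|\mathbf{RZ}\|_1\le z$ and $\Xi$ contains the unobserved entries,
$$\|\mathbf H\|_1\le x+y+z.\tag{5}$$

Let $\mathbf S$ be the sign matrix of $\mathcal P_\Xi(\mathbf H)$. The spectral norm is at most the geometric mean of the largest absolute row and column sums, so a3) gives $\|\mathbf S\|\le\sqrt{LT}/(400\kappa)$. By a1) and a3), every entry of $\mathbf{UU}'\mathbf S$, $\mathbf{SQQ}'$, and $\mathbf{UU}'\mathbf{SQQ}'$ has magnitude at most $1/400$. Therefore
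$$x=\langle\mathbf S-\mathcal P_\perp(\mathbf S),\mathbf H\rangle+\langle\mathbf S,\mathcal P_\perp(\mathbf H)\rangle\le\frac{3\|\mathbf H\|_1}{400}+\frac\nu{400\kappa},$$
and (5) yields
$$397\,x\le3(y+z)+\nu/\kappa.\tag{6}$$

On observed entries, $\mathbf{RZ}=\mathbf E-\mathbf H$. By a2), the unobserved entries of $\mathbf{RZ}$ have total magnitude at most $z/64$. Let $z_0$ be $h$ times the $\ell_1$-norm of $\mathbf Z$ on the support of $\mathbf A_0$. Summing (1) over the slots gives $z_0\le5z/16+4(x+y)$, whence
$$h(\|\mathbf A\|_1-\|\mathbf A_0\|_1)\ge z-2z_0\ge\tfrac38z-8(x+y).\tag{7}$$

The subgradient inequality for the nuclear norm reads $\|\mathbf X\|_*-\|\mathbf X_0\|_*\ge\langle\mathbf{UQ}',\mathbf H\rangle+\|\mathcal P_\perp(\mathbf H)\|_*$. The entries of $\mathbf{UQ}'$ have magnitude at most $\kappa/\sqrt{LT}$. Let $\Phi$ denote the cost of (P0). Combining these facts with (5) and (7), and then using (6), gives
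$$\sqrt{LT}\,[\Phi(\mathbf X,\mathbf A)-\Phi(\mathbf X_0,\mathbf A_0)]\ge\nu+2\kappa z-65\kappa(x+y)\ge\frac\nu2+\kappa z-66\kappa y.\tag{8}$$

For i), feasibility means $y=0$. Optimality and (8) force $\nu=z=0$, and then (6) and (5) give $\mathbf H=\mathbf 0$.

For ii), compare the cost of (P1) at a minimizer and at $\{\mathbf X_0,\mathbf A_0\}$. Using (8) and $y\le\sqrt{LT}\|\mathbf E\|_F$ gives
$$\frac{\lambda_*\kappa z}{\sqrt{LT}}\le(\epsilon+66\kappa\lambda_*)\|\mathbf E\|_F-\tfrac12\|\mathbf E\|_F^2\le2\epsilon^2 .$$
Hence $z\le132\sqrt{LT}\,\epsilon$.

For iii), apply (5) and (7) to the single slot $t$, with $y=0$. The traffic error now lies in the range of $\mathbf U$, so by a1) each of its entries is at most $\kappa/L$ times its $\ell_1$-norm in magnitude. Thus $x\le(x+z)/400$, and the right-hand side of (7) is positive unless $z=0$. ∎

### B. Proof of Lemma 1

In both cases it will be shown that
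$$\|(\mathbf{Rz})_{\Gamma(\mathcal S)}\|_1\ge\tfrac89h\|\mathbf z_{\mathcal S}\|_1-\tfrac29h\|\mathbf z\|_1.\tag{9}$$
This is (1) with $9/8$ in place of $4$. Replacing links by chains multiplies $h$ by at most $2j$, and the left-hand side of (9) by at least $j$. The constant then grows to at most $9/4$, so (1) still holds.

For i), let $|\mathcal S|\le k$. For $l\in\Gamma(\mathcal S)$, let $\mu_l$ be the largest $|z_f|$ among the flows $f\in\mathcal S$ using $l$. Then
$$|(\mathbf{Rz})_l|\ge2\mu_l-\sum_{g:\,l\in\Gamma(g)}\min\{|z_g|,\mu_l\}.$$
Indeed, the right-hand side is nonpositive if a second flow on $l$ has magnitude at least $\mu_l$, and otherwise this is the triangle inequality.

Let $\mathcal Z_\tau:=\{g:|z_g|>\tau\}$ and $\mathcal S_\tau:=\mathcal S\cap\mathcal Z_\tau$. Summing over $l$ gives
$$\|(\mathbf{Rz})_{\Gamma(\mathcal S)}\|_1\ge\int_0^\infty\Big(2|\Gamma(\mathcal S_\tau)|-\sum_{g\in\mathcal Z_\tau}|\Gamma(g)\cap\Gamma(\mathcal S_\tau)|\Big)d\tau .$$
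If $\sigma:=|\mathcal S_\tau|\ge1$, split $\mathcal Z_\tau\setminus\mathcal S_\tau$ into at most $|\mathcal Z_\tau|/\sigma$ blocks $\mathcal B$ of size at most $\sigma$. The hypothesis applied to $\mathcal S_\tau\cup\mathcal B$ gives
$$\sum_{g\in\mathcal B}|\Gamma(g)\cap\Gamma(\mathcal S_\tau)|\le h(\sigma+|\mathcal B|)-|\Gamma(\mathcal S_\tau\cup\mathcal B)|\le\tfrac h9(\sigma+|\mathcal B|).$$
The integrand is therefore at least
$$\tfrac{16}9h\sigma-h\sigma-\tfrac h9(2|\mathcal Z_\tau|-\sigma)=\tfrac89h\sigma-\tfrac29h|\mathcal Z_\tau| .$$
This bound also holds for $\sigma=0$, and integration gives (9).

For ii), each $f\in\mathcal S$ has at least $8h/9$ links used by no other flow of $\mathcal S$. Each $g\notin\mathcal S$ uses at most $h/9$ such links in total. The triangle inequality on these links gives (9). ∎

### C. Proof of Lemma 3

Lanes may follow one another over many steps, so their overlaps are not independent events. The proof first bounds how often lanes *merge*, and then converts this into a bound on overlaps by subsampling.

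*Merges are rare.* There are $\Lambda:=q^{2m}KP\le N^3$ lanes. Put $J_0:=\lceil\log(12\Lambda)\rceil$. For a set $\mathcal U$ of $u\le2k$ lanes, let $\chi(\mathcal U)$ be the sum of (in-degree $-\,1$) over the nodes of their union that lie outside layer $0$.

Expose the lift layer by layer. In each step, reveal one at a time the heads of the at most $u$ distinct edges used by $\mathcal U$. Each head is uniform over at least $KP-u$ copies. It thus coincides with a previously revealed head with conditional probability at most $u/(KP-u)\le1/h_0$. Since $\chi(\mathcal U)$ counts these coincidences,
$$\mathbb E[2^{\chi(\mathcal U)}]\le(1+1/h_0)^{h_0u}\le e^u .$$
By Markov's inequality and a union bound, $\chi(\mathcal U)\le J_0|\mathcal U|$ for all such sets, except with probability $\sum_{u\ge1}(e/12)^u<1/2$. Fix a lift with this property.

A node of a lane $f\in\mathcal U$ is *shared* if another lane of $\mathcal U$ visits it, and *private* otherwise. A *transition* of $\mathcal U$ is a pair $(f,i)$ such that exactly one of the nodes of $f$ in layers $i-1$ and $i$ is shared. At a private-to-shared transition, the edge belongs to $f$ alone and its head has in-degree at least two. There are thus at most $2\chi(\mathcal U)$ transitions of this kind. The two kinds alternate along each lane, so
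$$\#\{\text{transitions of }\mathcal U\}\le4\chi(\mathcal U)+|\mathcal U|\le5J_0|\mathcal U|\qquad\text{whenever }|\mathcal U|\le2k.\tag{10}$$

*Subsampling.* Fix $\mathcal U$ with $|\mathcal U|\le2k$, and let $I:=\lceil\log(4k)\rceil$. For $j\in[I]$, form $\mathcal U_j$ by keeping each lane of $\mathcal U$ independently with probability $2^{-j}$. Call $(f,i)$ *crowded* if $i\le h_0-m$ and the node of $f$ in layer $i$ is shared in $\mathcal U$.

For a crowded pair, consider the two sets of other lanes of $\mathcal U$ that visit the nodes of $f$ in layers $i$ and $i+m$, respectively. They are disjoint, by p1) and because lanes over the same line never meet. Let $\sigma\in[1,2k)$ be the larger of their sizes, and choose $j\in[I]$ with $1/4<2^{-j}\sigma\le1/2$.

Given $f\in\mathcal U_j$, the sample intersects the larger set and misses the other with probability at least $(1-e^{-1/4})/2>1/10$. In that event, $\mathcal U_j$ has a transition $(f,i')$ with $i<i'\le i+m$. Each $i'$ arises from at most $m$ values of $i$. Applying (10) to the samples gives
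$$\frac{\#\{\text{crowded pairs}\}}{10}\le m\sum_{j=1}^I2^j\,\mathbb E\big[\#\{\text{transitions of }\mathcal U_j\}\big]\le5mIJ_0|\mathcal U| .$$

Edges leaving private nodes are all distinct. Hence $\mathcal U$ covers at least $(h_0-m-50mIJ_0)|\mathcal U|$ edges. Since $h_0=Hm$ and $IJ_0=O(\log^2N)=o(H)$, the lemma follows. ∎

### D. Proof of Proposition 2

Let $k:=\lceil\log(2N)\rceil$. For each node $v$, let $B_v$ be the bipartite graph on the $N$ sources and $N$ destinations whose edges are the flows having some minimum-hop path through $v$.

Suppose that $B_v$ has a cycle of length at most $2k$. Route its flows through $v$, using one fixed minimum-hop prefix per source and one fixed suffix per destination. The alternating sum of their columns vanishes, contrary to the hypothesis. Thus $B_v$ has girth above $2k$.

A subgraph of minimum degree at least three would then have more than $2^k\ge2N$ vertices, so none exists. By repeatedly deleting a vertex of degree at most two, each edge of $B_v$ can be *charged* to one of its ends, with at most two edges per vertex. In particular, any $j$ vertices of $B_v$ span at most $2j$ edges.

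Fix a minimum-hop routing. Each link carries at most $4N$ flows, so at least $F/2$ routes have at most $16w$ links. From these, discard the at most $4N$ flows $(s,d)$ that are charged to their source in $B_s$, or to their destination in $B_d$. Every remaining flow has a link $(v,v')$ such that it is charged to its destination in $B_v$ and to its source in $B_{v'}$. Assign the flow to one such link. Keep only the flows with the most common numbers $(a,a')$ of hops before and after the assigned link. At least $cN^2/w^2$ flows remain.

The flows assigned to a link $l=(v,v')$ form a bipartite graph with degrees at most two, so at least half of them form a matching. A matching with $j$ edges spans at most $4j$ edges of $B_v$. By Turán's theorem, at least $j/9$ of its edges form an *induced* matching of $B_v$. Keep only these flows.

Build a tripartite graph on the sources, links, and destinations, by inserting the triangle $(s,l,d)$ for every kept flow $(s,d)$ assigned to $l$. It has $2N+L\le3wN$ vertices, and the inserted triangles are edge-disjoint.

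Let $(s,l,d)$ be any triangle of this graph, with $l=(v,v')$. Its three edges imply that $s$ is $a$ hops from $v$, that $v'$ is $a'$ hops from $d$, and that $s$ is $a+a'+1$ hops from $d$. Hence $(s,d)$ is an edge of $B_v$ joining two vertices of the induced matching of $l$. It must belong to that matching, so the triangle is one of those inserted. ∎

## References

[1] A. Lakhina, M. Crovella, and C. Diot, "Diagnosing network-wide traffic anomalies," in *Proc. ACM SIGCOMM*, 2004.

[2] Y. Zhang, Z. Ge, A. Greenberg, and M. Roughan, "Network anomography," in *Proc. ACM Internet Measurement Conf.*, 2005.

[3] M. Mardani, G. Mateos, and G. B. Giannakis, "Dynamic anomalography: Tracking network anomalies via sparsity and low rank," *IEEE J. Sel. Topics Signal Process.*, vol. 7, 2013; arXiv:1208.4043.

[4] M. Mardani, G. Mateos, and G. B. Giannakis, "Recovery of low-rank plus compressed sparse matrices with application to unveiling traffic anomalies," *IEEE Trans. Inf. Theory*, vol. 59, 2013; arXiv:1204.6537.

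[5] S. Rambhatla, X. Li, J. Ren, and J. Haupt, "A dictionary-based generalization of robust PCA with applications to target localization in hyperspectral imaging," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[6] M. Mardani and G. B. Giannakis, "Estimating traffic and anomaly maps via network tomography," *IEEE/ACM Trans. Netw.*, vol. 24, 2016; arXiv:1407.1660.

[7] B. M. Sanandaji and P. Varaiya, "Compressive origin-destination estimation," arXiv:1404.3263, 2014.

[8] W. Xu, E. Mallada, and A. Tang, "Compressive sensing over graphs," in *Proc. IEEE INFOCOM*, 2011.

[9] M. Wang, W. Xu, E. Mallada, and A. Tang, "Sparse recovery with graph constraints," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[10] M. H. Firooz and S. Roy, "Link delay estimation via expander graphs," arXiv:1106.0941.

[11] M. Raginsky, S. Jafarpour, R. Willett, and R. Calderbank, "Fishing in Poisson streams: Focusing on the whales, ignoring the minnows," arXiv:1003.2836, 2010.

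[12] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, 2010; arXiv:1002.0672.

[13] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky, "Rank-sparsity incoherence for matrix decomposition," *SIAM J. Optim.*, vol. 21, 2011.

[14] D. Hsu, S. M. Kakade, and T. Zhang, "Robust matrix decomposition with sparse corruptions," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[15] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *Proc. Allerton Conf.*, 2008.

[16] L. G. Valiant, "A scheme for fast parallel communication," *SIAM J. Comput.*, vol. 11, 1982.

[17] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, 2008.

[18] J. Chuzhoy and R. Nimavat, "Large minors in expanders," arXiv:1901.09349, 2019.

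[19] M. Krivelevich, "Expanders: how to find them, and what to find in them," in *Surveys in Combinatorics*, Cambridge Univ. Press, 2019.

[20] R. Diestel, *Graph Theory*, 5th ed. Springer, 2017.

[21] R. J. Lipton and R. E. Tarjan, "Applications of a planar separator theorem," *SIAM J. Comput.*, vol. 9, 1980.

[22] A. Kosowski, P. Uznański, and L. Viennot, "Hardness of exact distance queries in sparse graphs through hub labeling," in *Proc. ACM PODC*, 2019; arXiv:1902.07055.

[23] N. Alon, A. Moitra, and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications," in *Proc. ACM STOC*, 2012.

[24] A. Amit and N. Linial, "Random graph coverings I: General theory and graph connectivity," *Combinatorica*, vol. 22, 2002.

[25] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Nat. Acad. Sci. USA*, vol. 32, 1946.

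[26] I. Z. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," in *Combinatorics (Keszthely, 1976)*, North-Holland, 1978.
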